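# Towards a simpler proof that ε-LRP and DeepLIFT are modified gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Several methods explain the prediction of a neural network by passing a score backwards through its units. Ancona, Ceolini, Öztireli and Gross showed that two of them, ε-LRP and DeepLIFT (Rescale), return the input, or its difference from a baseline, multiplied by a modified gradient. They gave a separate argument for each method. We prove both statements at once: along each path of the network, the two sides are the same product with the brackets in different places. The proof uses neither the forward equations nor any cancellation. It applies to every acyclic architecture and keeps the stabilizer ε exactly.

## 1 Introduction and Motivation

An attribution method divides the output of a network among its input features. Given an input $x\in\mathbb R^N$ and a target unit $c$ with output $S_c(x)$, it returns a number $R_i^c(x)$ for each feature $i$. Some methods obtain these numbers from derivatives. Others, such as ε-LRP (Bach et al., 2015) and DeepLIFT (Shrikumar et al., 2017), use redistribution rules of their own.

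The main theorem of Ancona et al. (2018), stated as their Propositions 1 and 2, connects the two families. It says that both redistribution methods can be computed by backpropagation, with a suitable ratio in place of the derivative of each nonlinearity. This note gives a simpler proof of that theorem. Their independent study of Sensitivity-$n$ is not treated here. We make two contributions.

1. We derive both propositions from one change of brackets,
$$(a_0\beta_1)(a_1\beta_2)\cdots(a_{k-1}\beta_k)\,a_k=a_0\,(\beta_1a_1)(\beta_2a_2)\cdots(\beta_ka_k).$$
The left side is the relevance carried by a path. The right side is the input times the modified derivative along that path (Section 3 and Appendix A).

2. We show that, on a layered network, the same observation applies to the algorithms. They can be run as one and the same sequence of operations, so their agreement survives rounding (Section 3.1).

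## 2 Overview of the methods and of existing proofs

### 2.1 Propagation rules

A network is a finite directed acyclic graph. We discard units with no path to $c$, since their relevance and their derivative are both zero. Each non-input unit $j$ computes
$$x_j=f_j(z_j),\qquad z_j=\sum_{i:\,i\to j}w_{ji}x_i+b_j .$$
This covers dense and convolutional layers, sum and average pooling, skip connections, and unrolled recurrent layers without multiplicative units.

We also allow max-pooling. There $z_j$ is the largest input, $f_j$ is the identity, and $w_{ji}$ is the derivative that backpropagation uses at $x$: one for the selected maximizer and zero for the other inputs. Any other pooling function can be included in the same way, with $w_{ji}=\partial z_j/\partial x_i$. A bar marks a value from the forward pass on a baseline input $\bar x$.

Both methods attach a number $a_i$ to every unit and a denominator $d_j$ to every non-input unit. They then compute
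$$r_c=a_c,\qquad r_i=\sum_{j:\,i\to j}a_i\,\frac{w_{ji}}{d_j}\,r_j\quad(i\ne c),\tag{1}$$
and return $R_i^c(x)=r_i$ at the input units.

**ε-LRP** uses
$$a_i=x_i,\qquad d_j=z_j+\epsilon\operatorname{sign}(z_j),$$
where $\epsilon\ge0$ and $\operatorname{sign}(0)=1$. This is the rule in Equations 1–2 of Ancona et al., with the bias counted once, as in their proof. The stabilizer may vary from unit to unit. We take it to be zero at max-pooling units, where (1) becomes the usual winner-take-all rule.

**DeepLIFT (Rescale)** uses
$$a_i=x_i-\bar x_i,\qquad d_j=z_j-\bar z_j .$$
This is the rule in their Equations 3–4, because the bias drops out of $d_j$.

We assume $d_j\neq0$, as is needed for (1), and the ratios in the original propositions, to be defined. Appendix B covers the conventions used when a denominator vanishes, as well as the definition of DeepLIFT by multipliers.

### 2.2 Existing proofs

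**Induction over layers.** Shrikumar et al. (2016) and Kindermans et al. (2016) proved that unstabilized LRP is Gradient * Input on ReLU networks. Ancona et al. treat general nonlinearities by induction, neglecting ε. For DeepLIFT they give a second argument, which compares the multipliers of Shrikumar et al. (2017) with the modified derivatives, one type of operation at a time.

**Factoring out the activation.** The shortest earlier argument that we know writes relevance as an activation times a cofactor, and checks that a backward step preserves this form. It is the core of the induction above, and appears for another LRP rule in Montavon et al. (2018). Bassi et al. (2024) compute ε-LRP through the quotient of relevance by activation. Arras et al. (2025, Appendix D) verify the corresponding statement for each type of layer.

**Products and paths.** LRP has been written as a sum over walks (Xiong et al., 2022, Appendix C) and as a matrix product (Binder et al., 2025). Efficient implementations associated with Achtibat et al. (2024) use a single chain of modified Jacobians; see Wang et al. (2026, Appendix A.3). As we recall it, the documentation of their LXT library obtains this chain by cancelling intermediate activations.

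Our proof borrows the path expansion from this literature, and the factorization that it exposes is the one behind the inductive proofs. The simplification is that, once both methods are written as (1), there is no invariant to maintain, no quotient to cancel, and no distinction between methods or types of layer.

## 3 A common identity

Let $P_{ic}$ be the set of directed paths $i=v_0\to v_1\to\dots\to v_k=c$. The set $P_{cc}$ contains only the path of length zero. Given a number $g_j$ for each non-input unit, Ancona et al. define the modified partial derivative by
$$\frac{\partial^gS_c(x)}{\partial x_i}=\sum_{P_{ic}}\ \prod_{t=1}^{k}w_{v_tv_{t-1}}\,g_{v_t}.\tag{2}$$
The choice $g_j=f_j'(z_j)$ gives ordinary backpropagation. Their two results, with the stabilizer retained in the first, are as follows.

**Proposition 1.** *The ε-LRP attributions are*
$$R_i^c(x)=x_i\,\frac{\partial^gS_c(x)}{\partial x_i},\qquad g_j=\frac{f_j(z_j)}{z_j+\epsilon\operatorname{sign}(z_j)} .$$

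**Proposition 2.** *For every baseline $\bar x$, the DeepLIFT (Rescale) attributions are*
$$R_i^c(x)=(x_i-\bar x_i)\,\frac{\partial^gS_c(x)}{\partial x_i},\qquad g_j=\frac{f_j(z_j)-f_j(\bar z_j)}{z_j-\bar z_j}.$$

Setting $\epsilon=0$ gives the original form of Proposition 1, with $g_j=f_j(z_j)/z_j$. At an unstabilized pooling unit both formulas give $g_j=1$, so the pooling gradient is unchanged, as in the original framework.

In both propositions the leading factor is $a_i$ and the ratio is $a_j/d_j$. They are therefore instances of one statement.

**Theorem.** *On a finite directed acyclic graph, let $w_{ji}$, $a_i$ and $d_j\ne0$ be arbitrary real numbers. Define $r$ by (1) and put $g_j=a_j/d_j$. Then, at every unit $i$,*
$$r_i=a_i\sum_{P_{ic}}\ \prod_{t=1}^{k}w_{v_tv_{t-1}}\,g_{v_t}.$$

The proof is in Appendix A. No relation between $w$, $a$ and $d$ is assumed. In particular, activations may vanish, relevance need not be conserved, and the nonlinearities need not be continuous.

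### 3.1 Further consequences

The equivalences in Proposition 3 of Ancona et al. follow as in their paper.

**Proposition 3.** *Let $\epsilon=0$.*

*(i) If every $f_j$ is a ReLU or the identity, LRP equals Gradient * Input.*

*(ii) If there are no biases, and every nonlinearity and pooling function maps zero to zero, LRP equals DeepLIFT with baseline zero.*

For (i), both functions satisfy $f(z)/z=f'(z)$ when $z\ne0$, so Proposition 1 applies with the ordinary derivative. For (ii), the forward pass on the baseline is zero throughout, so the two methods have the same $a$ and $d$.

The change of brackets can also be made on whole layers. Suppose that edges join only consecutive layers $1,\dots,L$, and let $e_c$ be the indicator vector of the target in layer $L$. Let $A_l$ multiply a vector entrywise by the values of $a$ on layer $l$. Let $B_l$ divide a vector entrywise by the values of $d$ on layer $l+1$, and then apply the transposed weight matrix. Then
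$$\underbrace{(A_1B_1)\cdots(A_{L-1}B_{L-1})\,A_L\,e_c}_{\text{relevance propagation}}
=\underbrace{A_1\,(B_1A_2)\cdots(B_{L-1}A_L)\,e_c}_{\text{input times modified gradient}} .\tag{3}$$

Equation (3) uses only associativity of composition, so it holds even if the maps are not linear. In particular, they may be deterministic floating-point routines. Suppose that both passes use the same routines for $A_l$ and $B_l$. This means that the gradient pass applies $g_j$ by multiplying by $a_j$ and then dividing by $d_j$, which is the order in Listing 1 of Ancona et al. The two results then agree bit for bit.

## 4 Conclusions

Along a path, activations alternate with normalized weights. Relevance propagation pairs each weight with the activation before it, and modified backpropagation pairs it with the activation after it. This proves the theorem of Ancona et al. for ε-LRP and, with differences from the baseline in place of activations, for DeepLIFT.

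## A Proof of the Theorem (Propositions 1 and 2)

*Proof.* Each use of (1) follows one outgoing edge, and the recursion ends at $c$. Written out in full, $r_i$ therefore has one term for each path $i=v_0\to\dots\to v_k=c$. With $\beta_t=w_{v_tv_{t-1}}/d_{v_t}$, this term is
$$(a_{v_0}\beta_1)(a_{v_1}\beta_2)\cdots(a_{v_{k-1}}\beta_k)\,a_{v_k}
=a_i\,(\beta_1a_{v_1})(\beta_2a_{v_2})\cdots(\beta_ka_{v_k}).$$
Since $\beta_ta_{v_t}=w_{v_tv_{t-1}}g_{v_t}$, summing over the paths gives the claim. ∎

## B About vanishing denominators

The original formulas are undefined when some $d_j=0$. This appendix, which the proof above does not need, checks the usual ways of extending them.

**Blocking the unit.** The proof never cancels a denominator. It therefore remains valid if $1/0$ is read as $0$, both in (1) and in $g_j$.

**Winner-take-all pooling.** Keep this convention, and call a non-input unit $j$ *silent* if $d_j=0$ and $w_{ji}a_i=0$ for every predecessor $i$. We claim that changing $g$ at silent units does not change the right side of the Theorem.

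Consider a path that meets a silent unit after its start, and let $v_t$, $t\ge1$, be the first such unit. The term of this path has the factor $w_{v_tv_{t-1}}$. It also has the factor $a_{v_{t-1}}$, either as the leading $a_i$ or within the unchanged $g_{v_{t-1}}$. The product of these two factors is zero, so the term vanishes before and after the change. All other terms are unaffected, which proves the claim.

For LRP, a max-pooling unit with output zero is silent. Its relevance is also zero by (1), so blocking it agrees with winner-take-all. Hence Proposition 1 holds with the ordinary gradient at every max-pooling unit, including those with output zero.

**DeepLIFT multipliers.** Shrikumar et al. (2017, Sections 3.2 and 3.5) define the Rescale attribution as $a_im_i$, where
$$m_c=1,\qquad m_i=\sum_{j:\,i\to j}w_{ji}\,g_j\,m_j .$$
Here $g_j=a_j/d_j$, with the derivative of $f_j$ substituted when $d_j$ is zero or very small. Written out in full, this recursion is (2). Proposition 2 thus holds for this definition too, with the same substitution in $g$. This is the observation in Appendix A.2 of Ancona et al.

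The Theorem shows that the multiplier definition agrees with the redistribution rule (1) whenever no substitution is made. Some such condition is necessary. For $S_c(x)=x_1-x_2$, $x=(1,1)$ and $\bar x=0$, blocking gives the attributions $(0,0)$, whereas the multipliers give $(1,-1)$.
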